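\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Triplet and Quartet Methods for Species Tree Inference\\ under Arbitrary Selection Shared by All Lineages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
Triplet and quartet methods for species tree inference are usually justified by the multispecies coalescent, which assumes neutral evolution. This paper shows that neutrality can be replaced by a clock. We let gene copies reproduce in discrete generations by any Markov rule, which may include selection of any form and strength, and we let species evolve independently once they split. Suppose that contemporaneous lineages follow the same rule. Then the gene tree displays each rooted triplet and unrooted quartet of the species tree with a probability that exceeds that of either alternative by at least $\kappa^2/4$, where $\kappa$ is the smallest probability of coalescence in an internal branch. When $\kappa>0$, exact ASTRAL is therefore consistent on independent, error-free gene trees. For $n$ taxa, order $\kappa^{-4}\log n$ gene tree topologies are sufficient and, in the worst case, necessary. In Wright--Fisher models with $K$ selected types, the margin is at least $1/K^2$ of its neutral value, and this factor is optimal. Under the same clock, Lily-T recovers a triplet from independent sites unless all three topologies give the same site pattern distribution, whereas NJst and STAR can be inconsistent even on error-free gene trees. Without the clock, the margin is at least $\kappa^2/4-5\eps$, where $\eps$ measures how much species differ in the ancestral copies they tend to inherit.

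\section{Introduction}
The history of a gene need not match the history of the species that carry it. Methods that allow for this usually model the gene's history by the multispecies coalescent, in which all copies in an ancestral population have the same prospects of leaving descendants. Yet many of the loci used in phylogenomics are exons, conserved elements, or sequences linked to them. We ask whether triplet and quartet methods still find the species tree when these prospects are unequal.

\begin{definition}
A \textit{species tree} $S$ is a rooted binary tree with $n\ge3$ labeled leaves and integer node times, measured in generations. Leaves have time $0$, and times increase strictly toward the root. We insert a vertex at every integer time along each branch, and call all vertices \textit{populations}. A branch contains its lower endpoint but not its upper endpoint. It is \textit{internal} if its lower endpoint is not a leaf.
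\end{definition}

\begin{definition}
Given one sampled gene copy from each leaf, the \textit{gene tree} is the tree traced out by the ancestors of those copies. It may contain polytomies. A triplet or quartet that it leaves unresolved counts toward none of the three resolved topologies.
\end{definition}

Earlier work has approached our question from several directions. The first is neutral theory. Under the coalescent, the most probable rooted triplet and unrooted quartet agree with the species tree \cite{ddbr,adr11}. This is the basis of ASTRAL \cite{astral}, which needs order $f^{-2}\log n$ gene trees when the shortest internal branch has small length $f$ in coalescent units \cite{srm}. The argument has been extended to gene duplication and loss by exploiting the exchangeability of ancestral copies \cite{lmwr}; see also \cite{hlr}. Selection destroys that exchangeability. GLASS \cite{glass} depends less on the details of the coalescent, but it requires coalescence times as well as topologies.

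A second line of work studies particular forms of selection, largely by simulation. Adams et al.\ \cite{adams} considered species-specific positive selection, and Borges et al.\ \cite{borges22} considered weak, pervasive selection. He, Liang and Zhang \cite{he} found that purifying selection can make a wrong triplet the most frequent one when population sizes differ among species. A third approach builds a specific form of selection into the likelihood. Borges and Kosiol \cite{borges20} proved consistency for polymorphism-aware models of this kind, when the model is correctly specified.

A fourth approach works directly with site patterns \cite{ck15,alr}. Richards and Kubatko \cite{rk} introduced the site pattern methods Lily-T and Lily-Q. They proved Lily-T consistent under the coalescent, the JC69 model and a molecular clock, and they invoked neutrality to separate the genealogy from the substitution process. In their experiments a wrong substitution model or population parameter did little harm, but they reported signs that the clock does matter. This suggests that the clock might be enough by itself.

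We prove that it is, provided that the clock applies to the whole population process and not only to the mutation rate. The conclusion holds for gene tree topologies as well as for sites. We know of no earlier consistency theorem for these methods that allows arbitrary selection on the variation present at speciation. The main tool is an inequality for probability measures on a fixed tree (Lemma \ref{lem}). It holds for every tree, so we never need the distribution of the genealogy under selection.

Some ingredients have precedents. For a path, the qualitative form of part (b) of the lemma is the inequality behind Lehmann's two-sample test \cite{lehmann}. Related four-point inequalities underlie the sign covariance of Bergsma and Dassios \cite{bd}, whose connection with quartets appears in \cite{gh,pachter}. A convexity argument for exchangeable copies is used in \cite{lmwr,hlr}. Our argument for sites adapts the martingale reasoning behind $f$-statistics \cite{patterson}, with a conditional expectation in place of the neutral allele frequency.

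\section{Method}
Algorithm \ref{alg} gives the procedure that we analyze. We first describe the model, then compare the probabilities of the competing topologies, and finally turn to the $n$-taxon tree. All proofs are in the appendix.

\begin{algorithm}[h]
\For{each set of three (or four) species}{
Count the loci that support each of the three rooted triplets (or unrooted quartets)\;
Keep the topology with the largest count\;}
Return the tree that displays all retained topologies, if there is one\;
\caption{Plurality procedure}\label{alg}
\end{algorithm}

\subsection{Data structure}
\begin{definition}
A \textit{population process} assigns to each population $p$ a random state $X_p$ in a standard Borel space. The state specifies a finite nonempty set of gene copies, together with the following.
\begin{itemize}
\item At the root, it specifies a finite rooted genealogy of these copies, with one edge per generation.
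\item Elsewhere, it specifies the parent of each copy in the preceding population.
\item At a leaf, it also specifies the sampled copy.
\end{itemize}
The root state has an arbitrary distribution. Every other state is drawn from a transition kernel applied to the preceding state, and the two daughters of a speciation node are drawn independently. The process is \textit{clocklike} if the kernel depends on the generation but not on the branch.
\end{definition}

A state may also record whole genomes, locations, an environment, or the past of the lineage. Clocklike processes therefore include directional, balancing, epistatic and fluctuating selection, as well as linked selection, population structure and changes in population size over time. Contemporaneous species must have the same dynamics \emph{in law}, while their realized histories can be very different. Gene flow between species is excluded.

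Write $H_p$ for the states on the path from the root to $p$. For an internal node $v$ and a species $x$ below it, let $u_{v,x}$ be the conditional distribution, given $H_v$, of the copy in $v$ that is ancestral to the sample from $x$. Under selection this distribution can be far from uniform, and it can be correlated with the genealogy of the copies. Define
\[
\eps=\max_{v}\ \max_{x,y\text{ below }v}\ \E\,\|u_{v,x}-u_{v,y}\|_{\mathrm{TV}},
\]
where total variation distance takes values in $[0,1]$. For a clocklike process, the same kernels lead from $v$ to every leaf below it, so $\eps=0$.

Next, let $a,b$ be species whose most recent common ancestor $v$ is not the root. Consider the probability that their sampled lineages share a copy somewhere on the branch above $v$. Let $\kappa$ be the minimum of this probability over all such pairs. It corresponds to $1-e^{-f}$ under the coalescent.

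\subsection{Derivation of the margin for 3- or 4-taxon gene trees}
The \textit{margin} $\Delta$ is the minimum of
\[
P(\text{gene tree displays the species topology})-P(\text{gene tree displays a given other topology})
\]
over all rooted triplets and unrooted quartets, and over both other resolved topologies.

\begin{theorem}\label{thm:main}
Every population process satisfies
\[
\Delta\ \ge\ \frac{\kappa^2}{4}-5\eps .
\]
In particular, every clocklike process satisfies $\Delta\ge\kappa^2/4$.
\end{theorem}

The bound involves no fitness, mutation rate or population size except through $\kappa$ and $\eps$. It is quadratic in $\kappa$, whereas the neutral margin is linear. We will see that this loss can occur. In Wright--Fisher models, however, a large loss relative to neutrality requires many selected types.

\begin{definition}\label{def:wf}
In a \textit{$K$-type Wright--Fisher process}, population $p$ has a deterministic number $N_p$ of copies, each with a type in $\{1,\dots,K\}$, and it has an environment. A generation is produced in two steps.
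\begin{enumerate}
\item The new environment, the type of each new copy, and the type of each new copy's parent are drawn from any joint distribution that depends on the preceding state only through its types and environment.
\item Each new copy chooses its parent independently and uniformly among the copies of the prescribed type.
\end{enumerate}
At a leaf, the sample is drawn by a rule that depends only on the types and the environment.
\end{definition}

This includes the usual Wright--Fisher model with any mutation matrix and with fitnesses that depend arbitrarily on type, type frequencies, time and environment. The neutral model is the case $K=1$. For given population sizes, its margin is
\[
\kappa_0=\min_{\text{internal branches }e}\Big(1-\prod_{p\in e}\big(1-1/N_p\big)\Big).
\]

\begin{theorem}\label{thm:wf}
Every clocklike $K$-type Wright--Fisher process satisfies
\[
\Delta\ \ge\ \kappa_0/K^2 .
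\]
For each $K$, the factor $1/K^2$ cannot be replaced by a larger one.
\end{theorem}

Thus clocklike selection on two alleles, however strong, leaves at least a quarter of the neutral margin.

\subsection{Derivation of the margin for 3-taxon site patterns}
Now suppose that the state of each leaf assigns a nucleotide to its sampled copy. This nucleotide may itself affect fitness. For three species, let $P_{ab}$ be the probability that $a$ and $b$ have the same nucleotide and the third species differs. Let $n_{ab}$ be the number of observed sites with this pattern.

Lily-T uses equal prior probabilities on the three triplets. Its likelihood for the triplet with cherry $\{a,b\}$ has the form $C\rho^{\,n_{ab}}$, where $C$ and $\rho>1$ are common to the three triplets \cite[Appendix]{rk}. Whatever its positive hyperparameters, its most probable triplet is therefore the one with the largest count.

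For a clocklike process, let $h_p\in\mathbb{R}^4$ be the conditional distribution, given $H_p$, of the nucleotide sampled from a species below $p$. It does not depend on which such species is chosen.

\begin{theorem}\label{thm:sites}
Consider a clocklike process and a species triplet $((a,b),c)$, with lower node $v$ and upper node $r$. Then
\[
P_{ab}-P_{ac}=P_{ab}-P_{bc}=D,\qquad\text{where } D=\E\|h_v-h_r\|_2^2 .
\]
\begin{enumerate}
\item[(a)] If $D>0$ and sites are independent and identically distributed, then almost surely the most probable Lily-T triplet is correct for all sufficiently large numbers of sites.
\item[(b)] If $D=0$, then all three rooted topologies, with the same node times and the same process, give the same site pattern distribution on $a,b,c$.
\item[(c)] We have $D>0$ in each of the following cases, and in any mixture of clocklike processes that gives them positive weight.
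\begin{enumerate}
\item[(i)] The process is a haploid Wright--Fisher model of constant size on finitely many haplotypes, not all with the same nucleotide at the site. Fitnesses are arbitrary positive functions of haplotype and time, the mutation matrix is invertible with positive entries, and the sample is uniform.
\item[(ii)] The genealogy comes from any clocklike process with $\kappa>0$. Given the genealogy, the site evolves along it by a fixed stationary, reversible, irreducible continuous-time chain, run for one time unit per generation.
\end{enumerate}
\end{enumerate}
\end{theorem}

Case (i) covers direct selection with arbitrary epistasis. Case (ii) covers a neutral site linked to arbitrary selection, and mixtures of it cover GTR with gamma rates and invariable sites. Parts (a) and (b) together say that Lily-T fails on a triplet only when the single-site distribution on those three species cannot distinguish the topologies.

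\subsection{Estimating the n-taxon species tree}
A binary tree is determined by its rooted triplets and can be built from them in polynomial time \cite{aho}. So if $D>0$ for every triplet, assembling the most probable Lily-T triplets in this way is consistent.

For gene trees we have matching bounds on the number of loci. By \textit{exact ASTRAL} we mean the unrooted binary tree that maximizes the number of quartets shared with the gene trees.

\begin{theorem}\label{thm:loci}
Let $n\ge4$ and $0<\eta\le1/2$. Suppose that $J$ independent, error-free gene tree topologies are observed.
\begin{enumerate}
\item[(a)] Suppose that each locus follows its own process on $S$, with margin at least $\Delta_0>0$, and that $J\ge2\Delta_0^{-2}\log(n^4/\eta)$. Then with probability at least $1-\eta$, the triplet version of Algorithm \ref{alg} returns $S$, and the quartet version and exact ASTRAL return its unrooted topology. In particular, it suffices that
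\[
J\ge 32\,\kappa^{-4}\log(n^4/\eta)\qquad\text{or}\qquad J\ge 2K^4\kappa_0^{-2}\log(n^4/\eta),
\]
for clocklike processes and clocklike $K$-type Wright--Fisher processes, respectively. Here $\kappa>0$ is a lower bound over loci, as is $\kappa_0>0$.
\item[(b)] Let $0<\kappa_*\le1/2$. Suppose that an estimator based on the rooted gene tree topologies recovers the unrooted species topology with probability at least $1-\eta$, for every $n$-taxon species tree and every clocklike process with $\kappa\ge\kappa_*$. Then
\[
J\ \ge\ \frac{1}{64\,\kappa_*^{4}}\,\log\frac{\lfloor n/3\rfloor}{8\eta}.
\]
\end{enumerate}
\end{theorem}

\section{Results}
We now examine how far the clock can be relaxed, and whether other coalescent methods share these guarantees.

\subsection{Robustness to differences among lineages}
Theorem \ref{thm:main} gives a positive margin whenever $\eps<\kappa^2/20$. Consider, for example, a $K$-type Wright--Fisher process in which fitnesses, mutation rates and population sizes all differ among branches. If every copy in a node $v$ has the same type, then every $u_{v,x}$ is uniform. Hence
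\[
\eps\le\max_v P(\text{population $v$ contains more than one type}).
\]
So lineage-specific selection can favor a wrong triplet or quartet only if selected variation is present at a speciation node. The tolerance $\eps<\kappa^2/20$ has the right order.

\begin{proposition}\label{prop:eps}
For every $K\ge2$ there are population processes on $((a,b),c)$ and on $((a,c),b)$ that give the same distribution of rooted gene tree topologies. Both have $\kappa=K/(K^2+1)$ and $\eps\le\frac54\kappa^2$.
\end{proposition}

The anomalies found in \cite{he} arise from unequal population sizes. Those found by Slatkin and Pollack \cite{slatkin} arise when species descend from different parts of a subdivided ancestor. Neither process is clocklike, and Theorem \ref{thm:main} shows that such anomalies require $\eps\ge\kappa^2/20$.

\subsection{Application to NJst and STAR}
STAR \cite{star} and NJst \cite{njst} average a topological distance over gene trees and then apply neighbor joining. Both are consistent under the neutral coalescent \cite{adr13,adr18}. One might expect a clock to protect them as it protects ASTRAL, but it does not.

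\begin{proposition}\label{prop:njst}
There is a clocklike two-type Wright--Fisher process on $((((a,b),c),d),o)$ under which NJst and STAR, applied to independent error-free gene trees, converge almost surely to the unrooted topology of $(((a,b),(c,d)),o)$. Exact ASTRAL is consistent under the same process.
\end{proposition}

The process is a balanced polymorphism, with two alleles held at frequency $1/2$.

\section{Conclusions and further work}
When contemporaneous lineages evolve by the same rule, selection can weaken the evidence for a triplet or quartet but cannot reverse it. For gene trees, the margin is at worst of order $\kappa^2$, and in Wright--Fisher models with a bounded number of selected types it keeps its neutral order. For sites, the guarantee of Richards and Kubatko for Lily-T extends to every clocklike process whose triplet site patterns are informative. The same protection does not extend to NJst or STAR.

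Several restrictions should be kept in mind. The clock requires equal population size dynamics in contemporaneous lineages, and departures from it are covered only through $\eps$. The consistency statements assume independent loci, which genome-wide random events could violate. The results for ASTRAL assume error-free gene trees, and estimation error can mislead it even under neutrality \cite{rnw}. We have also not treated gene loss, gene flow, or Lily-Q.

Two questions seem the most useful to pursue. One is to bound $\eps$ sharply for purifying selection with unequal population sizes. The other is whether $\eps$ can be estimated from several individuals per species.

\section{Appendix}

\subsection{An inequality for measures on a tree}
Let $G$ be a finite tree and let $x,y,z,w$ be vertices, not necessarily distinct. Attach a new leaf to each of them. Set $q(x,y;z,w)=1$ if the new leaves form the quartet $xy|zw$, set it to $1/3$ if they form a star, and set it to $0$ otherwise. Then $q$ is symmetric within each pair and under exchange of the pairs, and
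\begin{equation}\label{sum}
q(x,y;z,w)+q(x,z;y,w)+q(y,z;x,w)=1 .
\end{equation}
Extend $q$ multilinearly to signed measures on the vertices. For probability measures $u,u'$, equation \eqref{sum} gives
\begin{equation}\label{ids}
q(u,u;u,w)=\tfrac13,\qquad q(u,u;u',w)+2q(u,u';u,w)=1 .
\end{equation}

Fix $z,w$, and let $\pi(x)$ be the vertex nearest to $x$ on the path $[z,w]$. There are three possibilities.
\begin{itemize}
\item If $x,y$ lie in the same component of $G-[z,w]$, then $\pi(x)=\pi(y)$ and the quartet is $xy|zw$.
\item If they do not, but $\pi(x)=\pi(y)$, then the quartet is a star.
\item If $\pi(x)\ne\pi(y)$, then the quartet has one of the other two resolutions.
\end{itemize}
Hence, for every signed measure $\xi$,
\begin{equation}\label{squares}
q(\xi,\xi;z,w)=\frac13\sum_{s\in[z,w]}\xi\big(\pi^{-1}(s)\big)^2+\frac23\sum_{B}\xi(B)^2 ,
\end{equation}
where $B$ runs over the components of $G-[z,w]$. In particular, $\xi\mapsto q(\xi,\xi;z,w)$ is nonnegative and convex.

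\begin{lemma}\label{lem}
Let $u,u'$ be probability measures on $G$. Let $C_1,\dots,C_m$, with $m\ge0$, be disjoint vertex sets, each of which is one side of an edge and has $u'(C_i)=0$.
\begin{enumerate}
\item[(a)] If $w\notin\bigcup_iC_i$, then $q(u,u;u',w)+q(u',u';u,w)\ge\frac23+\frac13\sum_iu(C_i)^3$.
\item[(b)] We have $q(u,u;u',u')\ge\frac13+\frac13\sum_iu(C_i)^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\xi=u-u'$. Expanding and using \eqref{ids},
\[
q(\xi,\xi;u,w)=q(u,u;u',w)+q(u',u';u,w)-\tfrac23 .
\]
Let $u_i$ be the restriction of $u$ to $C_i$, and let $z\in C_i$. The path $[z,w]$ uses the edge that bounds $C_i$. Therefore each set in \eqref{squares} is either contained in $C_i$ or disjoint from it. Discard the disjoint sets. Since $\xi=u_i$ on $C_i$, this gives
\[
q(\xi,\xi;z,w)\ge q(u_i,u_i;z,w).
\]
For $z$ outside all the $C_i$, use $q(\xi,\xi;z,w)\ge0$. Averaging over $z\sim u$ and using \eqref{ids},
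\[
q(\xi,\xi;u,w)\ge\sum_iq(u_i,u_i;u_i,w)=\frac13\sum_iu(C_i)^3 .
\]
This proves (a). For (b), average (a) over $w\sim u'$ and note that $q(u',u';u,u')=1/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
After relabeling, the species subtree is a triplet $((a,b),c)$, an asymmetric quartet $(((a,b),c),d)$, or a symmetric quartet $((a,b),(c,d))$. Let $v$ be the most recent common ancestor of $a,b$, and let $r$ be that of $a,c$. In the symmetric case, let $v'$ be that of $c,d$.

We treat a triplet as a quartet whose fourth member $d$ is the top vertex of the root genealogy. Unresolved quartets contribute equally to all three values of $q$. So the differences that define $\Delta$ are differences of expected values of $q$. If the law of the quartet is unchanged by exchanging $a$ and $b$, then \eqref{sum} shows that both differences equal
\begin{equation}\label{threehalves}
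\tfrac32\big(\E\,q(a,b;c,d)-\tfrac13\big).
\end{equation}

\medskip\noindent\textbf{Step 1: equalizing the ancestor distributions.}
For a triplet or asymmetric quartet, condition on $H_v$. Let $w$ be the top vertex in the first case. In the second, let $w$ be the ancestor of $d$ in the population where $d$ splits from $a$. The topology is determined by the genealogy recorded in $H_v$ and by four vertices: the ancestors of $a,b$ in $v$, the ancestor of $c$ in $r$, and $w$. Indeed, below these vertices the lineages lie in different populations and act as pendant edges.

The four vertices are conditionally independent, and the first three have laws $u_{v,a}$, $u_{v,b}$, $u_{r,c}$. Define a modified experiment by replacing $u_{v,b}$ with $u_{v,a}$, and $u_{r,c}$ with $u_{r,a}$.

For a symmetric quartet, condition on $H_v$ and $H_{v'}$. Use the ancestors of $a,b$ in $v$ and those of $c,d$ in $v'$. Replace $u_{v,b}$ with $u_{v,a}$, and $u_{v',d}$ with $u_{v',c}$.

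In each case the probability of any event changes by at most $2\eps$. A difference of two probabilities thus changes by at most $4\eps$. The modified experiment is symmetric in $a,b$, so \eqref{threehalves} applies to it.

Put $u=u_{v,a}$. Let $C_i$ be the subtrees descending from the individual copies in the first population below $r$ on the way to $v$. Then $\sum_iu(C_i)=1$. In the modified experiment, the probability that $a,b$ meet strictly below $r$ is
\[
\tilde\kappa=\E\sum_iu(C_i)^2\ge\kappa-\eps .
\]
By the Cauchy--Schwarz and Jensen inequalities,
\begin{equation}\label{cubes}
\E\sum_iu(C_i)^3\ge\E\Big(\sum_iu(C_i)^2\Big)^2\ge\tilde\kappa^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: triplets and asymmetric quartets.}
Given $H_r$ and $w$, generate an independent duplicate of the process along the path from $r$ to $v$. Let $u'$ be the counterpart of $u$ in the duplicate. Let $G$ be the genealogy containing both versions of the path.

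Draw $z$ from $u'$. By the tower property, the ancestor of $z$ in $r$ has conditional law $u_{r,a}$, independently of the original path. The lineage of $z$ below $r$ is a pendant path as far as the other three vertices are concerned. Hence, in the modified experiment,
\[
\E\,q(a,b;c,d)=\E\,q(u,u;u',w)=\E\,q(u',u';u,w).
\]
The second equality holds because the two versions of the path are exchangeable.

We have $u'(C_i)=0$ and $w\notin C_i$ for every $i$. Lemma \ref{lem}(a) and \eqref{cubes} give
\[
\E\,q(a,b;c,d)\ge\tfrac13+\tfrac16\tilde\kappa^2 .
\]
So \eqref{threehalves} is at least $\tilde\kappa^2/4$.

\medskip\noindent\textbf{Step 3: symmetric quartets.}
Take $u'=u_{v',c}$, which gives no mass to any $C_i$. Lemma \ref{lem}(b) and \eqref{cubes} show that \eqref{threehalves} is at least $\tilde\kappa^2/2$.

\medskip
Finally, $\tilde\kappa\ge\max(\kappa-\eps,0)$ implies $\tilde\kappa^2\ge\kappa^2-2\eps$. Returning to the original experiment, we obtain $\Delta\ge(\kappa^2-2\eps)/4-4\eps\ge\kappa^2/4-5\eps$. \qed

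\subsection{Proof of the bound in Theorem \ref{thm:wf}}
Keep the three cases and the notation $v,v',r,w$ of appendix \ref{app:main}. The process is clocklike, so \eqref{threehalves} applies. We condition throughout on $H_r$, and also on $w$ outside the symmetric case.

Let $U_k$ be the uniform distribution on the copies of type $k$ in $r$, for each type present. The ancestor in $r$ of any species below $r$ has law $\bar u=\sum_kp_kU_k$. The clock makes the weights $p_k$ the same for all these species.

\medskip\noindent\textbf{Step 1: independent lineages.}
Number the populations from $v$ up to $r$ as $0,1,\dots,L$, with sizes $N_t$. Let $\mathcal T$ record the types, parent types and environments in populations $0,\dots,L-1$. Given $\mathcal T$, the parent choices in these populations are independent and uniform within the prescribed types.

Given $\mathcal T$, the lineage $x_0,\dots,x_L$ of $a$ is therefore a Markov chain. For $t\ge1$, the type of $x_t$ is determined by $x_{t-1}$. For all $t\ge0$, given its type and the earlier steps of the chain, $x_t$ is uniform among copies of that type. Let $y_0,\dots,y_L$ be a conditionally independent copy of this chain. The actual lineages of $a,b$ are obtained by making $y$ follow $x$ after their first meeting. Define
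\[
M=\{x_t=y_t\text{ for some }t\le L-1\},\qquad A=\text{the type of }x_L .
\]

Outside the symmetric case, let $z$ be the ancestor of $c$ in $r$. In the symmetric case, repeat the construction on the path from $v'$ to $r$, with its own record $\mathcal T'$. Let $z,w$ be the endpoints in $r$ of the two independent chains on that path.

In all cases $(z,w)$ is independent of $\mathcal T$ and of the chains $x,y$. Moreover, given $\mathcal T'$ when it is defined, $z$ is independent of $w$ and has a law $\sum_k\omega_kU_k$ with $\E\,\omega_k=p_k$.

Put $Q=q(x_L,y_L;z,w)$. The actual value of $q(a,b;c,d)$ is $1$ if $M$ occurs. It is also $1$ if, in the symmetric case, $c,d$ meet strictly below $r$. Otherwise it equals $Q$. Thus
\begin{equation}\label{split}
\E\,q(a,b;c,d)\ge\E\,Q+\E[\one_M(1-Q)] .
\end{equation}

\medskip\noindent\textbf{Step 2: the two terms in \eqref{split}.}
Given $\mathcal T$, the vertices $x_L,y_L$ are independent with a common law whose mean is $\bar u$. Outside the symmetric case, convexity gives $\E\,Q\ge q(\bar u,\bar u;\bar u,w)=1/3$. In the symmetric case, $\E\,Q\ge1/3$ follows from Lemma \ref{lem}(b) with $m=0$.

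On $M$, condition also on the time and place of the first meeting. The vertices $x_L,y_L$ are then independent with a common law $\sum_k\lambda_kU_k$. By convexity, the conditional mean of $Q$ given $z,w$ is at most $\sum_k\lambda_k\,q(U_k,U_k;z,w)$. Since $q\le1$ and $q(U_k,U_k;U_k,w)=1/3$,
\[
q\Big(U_k,U_k;\sum_l\omega_lU_l,w\Big)\le1-\tfrac23\omega_k .
\]
Averaging over $\omega$ bounds the conditional mean of $1-Q$ from below by $\frac23\sum_k\lambda_kp_k$. This is $\frac23$ times the conditional mean of $p_A$. Consequently \eqref{threehalves} is at least $\E[\one_M\,p_A]$.

\medskip\noindent\textbf{Step 3: an entropy bound.}
Let $M_t$ be the event that the chains meet in one of the populations $0,\dots,t$. Put $\psi_t=\E[\one_{M_t}p_A]$, with $M_{-1}=\emptyset$. Let $\ell_t,\ell'_t$ be the types of $x_t,y_t$, and let $\nu_t$ be their common law given $\mathcal T$. The chains are conditionally independent, so Jensen's inequality gives
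\begin{equation}\label{entropy}
\E[\one_{\{\ell_t=\ell'_t\}}\,p_A]=\E[\nu_t(\ell_t)\,p_A]\ge\exp\big(\E\log\nu_t(\ell_t)+\E\log p_A\big)\ge K^{-2}.
\end{equation}
The last step uses that $A$ has law $p$, and that a distribution on $K$ points has entropy at most $\log K$.

Now condition on $\mathcal T$, on the whole chain $x$, on $y_0,\dots,y_{t-1}$ and on $\ell'_t$. If $\ell'_t=\ell_t$, then $y_t=x_t$ with probability at least $1/N_t$. Hence, by \eqref{entropy},
\[
\psi_t-\psi_{t-1}\ge\frac1{N_t}\E\big[(1-\one_{M_{t-1}})\one_{\{\ell_t=\ell'_t\}}\,p_A\big]\ge\frac{K^{-2}-\psi_{t-1}}{N_t}.
\]
Equivalently, $K^{-2}-\psi_t\le(1-1/N_t)(K^{-2}-\psi_{t-1})$. By induction,
\[
\E[\one_Mp_A]=\psi_{L-1}\ge K^{-2}\Big(1-\prod_{t=0}^{L-1}(1-1/N_t)\Big)\ge\kappa_0/K^2,
\]
because populations $0,\dots,L-1$ include the whole branch above $v$. Averaging over the initial conditioning completes the proof. \qed

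\subsection{A balanced polymorphism, optimality in Theorem \ref{thm:wf}, and Proposition \ref{prop:eps}}\label{app:bal}
Take the species tree $((a,b),c)$ with an internal branch of $L$ generations. Every population has $m$ copies of each of $K$ types, and every copy has a parent of its own type. Samples are uniform. The root genealogy is binary, and each type forms a clade in it. This is a clocklike $K$-type Wright--Fisher process.

The three sampled types are independent and uniform. If exactly two agree, those two samples form the cherry, and each pair is equally likely to do so. If all three differ, the three topologies are equally likely by symmetry. If all three agree, which has probability $K^{-2}$, the samples follow the neutral model with $m$ copies. In that model, $a,b$ either meet in the internal branch or have root ancestors exchangeable with that of $c$. Therefore
\begin{equation}\label{bal}
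\Delta=K^{-2}\big(1-(1-1/m)^L\big).
\end{equation}
As $L\to\infty$ we have $\kappa_0\to1$ and $\Delta\to K^{-2}$. This proves the optimality claim in Theorem \ref{thm:wf}.

When $m=1$, gene trees are binary, $\kappa=1/K$, and the three triplets have probabilities
\begin{equation}\label{law}
\Big(\frac{1+2\gamma}3,\ \frac{1-\gamma}3,\ \frac{1-\gamma}3\Big),\qquad\gamma=K^{-2}.
\end{equation}

For Proposition \ref{prop:eps}, take $m=1$ and mark the root state with probability $\alpha=1/(K^2+1)$. The mark is inherited by every population. At marked loci, $a$ and $c$ end up with type 1 and $b$ with type 2, so the gene tree is $ac|b$. Unmarked loci behave as before. Then
\[
\eps=\alpha,\qquad\kappa=\frac{1-\alpha}{K}=\frac K{K^2+1},\qquad P(ab|c)-P(ac|b)=(1-\alpha)K^{-2}-\alpha=0 .
\]
Exchanging the labels $b,c$ gives a process on $((a,c),b)$ with the same distribution of topologies. Finally, $\eps/\kappa^2=1+K^{-2}\le5/4$. \qed

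\subsection{Proof of Theorem \ref{thm:sites}}
Given $H_v$, the nucleotides of $a$ and $b$ are independent with law $h_v$. They therefore agree with probability $\E\|h_v\|_2^2$. Likewise, $c$ agrees with $a$, and with $b$, with probability $\E\|h_r\|_2^2$. The clock gives $h_r=\E[h_v\mid H_r]$, so
\[
\E\|h_v\|_2^2-\E\|h_r\|_2^2=\E\|h_v-h_r\|_2^2=D .
\]
Subtracting the probability that all three agree from each agreement probability gives the stated identities. Part (a) follows from the strong law of large numbers.

If $D=0$, then $h_v=h_r$ almost surely. Given $H_r$, the three nucleotides are then independent with law $h_r$. Their joint law is invariant under relabeling, which proves (b).

For (c), note that $P_{ab}-P_{ac}$ is linear in the site pattern distribution and is nonnegative for every clocklike process. So it suffices to treat (i) and (ii).

\medskip\noindent\textbf{Case (i).}
Let $N$ be the population size. The row vector $x$ of haplotype counts is a Markov chain. Given $x$, the next vector is multinomial with probabilities proportional to $xB$. Here $B$ is the diagonal matrix of current fitnesses times the mutation matrix, so $B$ is invertible. All transition probabilities are positive.

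We claim that the transition matrix is invertible. Suppose it annihilates a function $g$, and put $F(s)=\sum_y\binom Ny g(y)s^y$, where $y$ runs over count vectors. The homogeneous polynomial $x\mapsto F(xB)$ has degree $N$ and vanishes at every count vector. Now consider the polynomials
\[
\prod_i\prod_{j=0}^{y_i-1}\Big(x_i-\frac jN\sum_lx_l\Big),
\]
one for each count vector $y$. Each is nonzero at $y$ and zero at every other count vector. Their number equals the dimension of the space of homogeneous polynomials of degree $N$. So evaluation at the count vectors is injective on that space. It follows that $F=0$, and hence $g=0$.

The nucleotide frequency vector at time $0$ is a nonconstant function of the counts. Invertible stochastic matrices fix constants, so they send nonconstant functions to nonconstant functions. Thus $h_v$ is a nonconstant function of the counts in $v$. These counts have full support given $H_r$, so $D>0$.

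\medskip\noindent\textbf{Case (ii).}
Let $R$ be the rate matrix and $\mu$ its stationary law. Two samples whose common ancestor lived $t$ generations ago agree with probability $\varphi(t)=\sum_i\mu_i(e^{2tR})_{ii}$. This is strictly decreasing in $t$, by the spectral decomposition of a reversible irreducible chain.

Let $T_{ab},T_{ac}$ be the coalescence times, and put $g(t)=P(T_{ab}\le t)-P(T_{ac}\le t)$. Let $\tau$ be the time of $r$. For $t<\tau$ we have $g(t)=P(T_{ab}\le t)\ge0$, and $g(\tau-1)\ge\kappa$.

For $t\ge\tau$, partition the copies in $r$ according to whether they have coalesced by time $t$. Let $Y_j$ be the mass that $u_{v,a}$ gives to descendants of block $j$. By the clock,
\[
g(t)=\E\sum_j\Big(Y_j^2-\E[Y_j\mid H_r]^2\Big)\ge0 .
\]
Summation by parts now gives
\[
D=\sum_{t\ge0}\big(\varphi(t)-\varphi(t+1)\big)g(t)\ge\kappa\big(\varphi(\tau-1)-\varphi(\tau)\big)>0 .
\]
This completes the proof. \qed

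\subsection{Proof of Theorem \ref{thm:loci}}
\textbf{Part (a).} We use the standard union bound, as in \cite{srm}. Fix a triplet or quartet and one wrong topology. The difference between the true and wrong counts is a sum of $J$ independent variables in $[-1,1]$, each with mean at least $\Delta_0$. By Hoeffding's inequality, it is nonpositive with probability at most $\exp(-J\Delta_0^2/2)$.

There are $2\binom n3+2\binom n4\le n^4$ such comparisons. So with probability at least $1-\eta$, every true topology wins strictly. On this event Algorithm \ref{alg} is correct. The unrooted species tree also uniquely maximizes the quartet score, since every other binary tree differs from it on some quartet. The two special cases follow from Theorems \ref{thm:main} and \ref{thm:wf}.

\medskip\noindent\textbf{Part (b).} Put $K=\lfloor1/\kappa_*\rfloor$, so that $K\ge2$ and $K\ge1/(2\kappa_*)$. Divide the taxa into $m=\lfloor n/3\rfloor$ blocks of three and at most two single taxa. Join these by a fixed binary tree whose internal nodes have times at least $K+2$. Within each block, place the two nodes at times $2$ and $1$.

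Use the following process in every lineage. Populations at times $K+1$ and earlier have one copy. In each generation from time $K+1$ to time $2$, one copy has two offspring and the others have one. This produces $K$ copies with a binary genealogy. After that, every copy has exactly one offspring, and the sample is uniform. The process is clocklike and has $\kappa=1/K\ge\kappa_*$.

The gene tree consists of the fixed tree with an independent triplet in each block, distributed as in \eqref{law}. Choose each block's species topology independently and uniformly from two possibilities. Since $n\ge4$, different choices give different unrooted trees. For one block and one locus, the Kullback--Leibler divergence between the two possibilities is
\[
\gamma\log\frac{1+2\gamma}{1-\gamma}\le\frac{3\gamma^2}{1-\gamma}\le4\gamma^2 .
\]

We use the Bretagnolle--Huber inequality \cite[Lemma 2.6]{tsybakov}, which states that $1-\|P-P'\|_{\mathrm{TV}}\ge\frac12\exp(-\mathrm{KL}(P,P'))$. It shows that the Bayes error $e$ for one block satisfies $e\ge\frac14\exp(-4J\gamma^2)$. The blocks are independent, so no estimator has average success probability above $(1-e)^m$.

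Requiring $(1-e)^m\ge1-\eta$ forces $me\le-\log(1-\eta)\le2\eta$. Hence $J\ge\frac14K^4\log(m/(8\eta))$. If the logarithm is positive, the claim follows from $K\ge1/(2\kappa_*)$, and otherwise it is trivial. \qed

\subsection{Proof of Proposition \ref{prop:njst}}
Let the root and its two daughter populations have one copy each. In the next generation, each of these daughters produces $m$ copies of each of two types. Thereafter every population has $m$ copies of each type, and every copy has a parent of its own type. Samples are uniform.

The branch above $\{a,b\}$ has $m^2$ generations, the branch above $\{a,b,c\}$ has one, and the branch above $\{a,b,c,d\}$ has $m^2$. The process is clocklike with $\kappa_0>0$. So exact ASTRAL is consistent, by Theorems \ref{thm:wf} and \ref{thm:loci}.

Two lineages of the same type in the same population meet with probability $1/m$ per generation. A triple merger within a type has probability $O(1/m)$ overall. As $m\to\infty$, the law of the gene tree topology therefore converges to the following.
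\begin{itemize}
\item The types of $a,b,c,d$ are independent fair coins, and $o$ is the outgroup.
\item If $a,b$ have the same type, they first merge into one lineage.
\item The lineages of each type are then joined by an exchangeable binary tree. If both types occur, the two resulting trees are joined last.
\end{itemize}

In the rooted gene tree on $a,b,c,d$, let $Z_{xy}$ be the number of nodes strictly above the most recent common ancestor of $x,y$. A \textit{cross pair} has one member in $\{a,b\}$ and one in $\{c,d\}$.

If $a,b$ have the same type, the three remaining lineages are exchangeable. Then $Z_{ab}$ has mean $5/3$, and every other $Z_{xy}$ has mean $1/3$.

If $a,b$ have different types, then $Z_{ab}=0$. The pair $c,d$ shares a type with probability $1/2$. In that case it lies in a clade of three exchangeable lineages below the root, so $Z_{cd}$ has mean $\frac12\cdot\frac43=\frac23$. A cross pair shares a type with probability $1/2$, and its clade then has two or three members with equal probability. Its mean is $\frac12(\frac12\cdot1+\frac12\cdot\frac43)=\frac7{12}$.

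Averaging the two cases gives
\[
\E Z_{ab}=\frac56,\qquad\E Z_{cd}=\frac12,\qquad\E Z_{xy}=\frac{11}{24}\ \text{ for each cross pair.}
\]

For $x,y\ne o$, the STAR distance is $2(4-Z_{xy})$, and all distances to $o$ equal $10$. Let $W_x$ be the number of nodes above $x$ in the rooted tree on $a,b,c,d$. The NJst distance, which counts internal nodes on a path, is $W_x+W_y-2Z_{xy}-1$ between $x$ and $y$, and $W_x$ between $x$ and $o$. For both methods, the expected distances thus form a tree metric with positive edge lengths on the unrooted topology of $(((a,b),(c,d)),o)$. The split $cd|abo$ has length $\frac12-\frac{11}{24}=\frac1{24}$.

Neighbor joining returns the topology of a binary tree metric whenever each input distance is within less than half the shortest edge length of that metric \cite{atteson}. The distances are bounded, so for a sufficiently large fixed $m$ their expectations lie strictly within this radius. This holds however the rare polytomies are resolved. The strong law of large numbers completes the proof. \qed

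\end{document}
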